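# Delayed Bandits: How Much Do Intermediate Observations Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a $K$-armed bandit in which each action immediately reveals one of $S$ states, while the loss of that state arrives with a delay. The mapping from actions to states is adversarial and the losses of the states are i.i.d. across rounds. For horizon $T$ and delay $d$, Esposito et al. (2023) proved a regret bound of order $\sqrt{KT}+\min\{\sqrt{ST}+d\sqrt S,\sqrt{dT}\}$, up to logarithms. We show that the term $\sqrt{ST}$ can be removed. For $T\ge K$, the minimax regret is
$$\Theta\Big(\sqrt{KT}+\min\big\{Sd,\ d\sqrt{S\ln K},\ \sqrt{dT\ln K},\ T\big\}\Big),$$
with universal constants. More generally, we determine the minimax regret up to constants, in expectation and with high probability, for every delay sequence whose losses arrive in order. The algorithm needs no knowledge of $S$, $T$ or the delays. For all other delay sequences, we determine the minimax expected regret up to a factor $O(\ln T\sqrt{\ln K})$.

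## 1 Introduction

A decision maker who has to wait for an outcome can often see an early sign of it. A laboratory value is measured long before a patient recovers, and a product is put in a basket days before it is bought. If the link between sign and outcome is stable, delay should matter only while that link is still unfamiliar. We quantify how long this period lasts and what it costs.

We use the model of bandits with intermediate observations (BIO) of Esposito et al. (2023):
$$\text{action }A_t\ \xrightarrow{\ \text{at once}\ }\ \text{state }S_t=s_t(A_t)\ \xrightarrow{\ \text{after }d_t\text{ rounds}\ }\ \text{loss }\ell_t(S_t).$$
They showed that the states do not improve the worst-case regret when losses are adversarial. Their main theorem concerns adversarial mappings $s_t$ and stochastic losses. It states that their algorithm MetaAdaBIO, which is given $S$ and $T$, has regret of order
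$$\sqrt{KT\ln\tfrac K\delta}+\min\Big\{\sqrt{ST\ln\tfrac{ST}\delta},\sqrt{\mathcal D_{[T]}\ln\tfrac K\delta}\Big\}+\sqrt{\mathcal D_\Phi\ln\tfrac K\delta}+\sigma_{\max}\ln\tfrac1\delta \tag{1}$$
with probability $1-\delta$. Here $\mathcal D_J=\sum_{t\in J}d_t$, $\sigma_{\max}$ is the largest number of outstanding losses, and $\Phi$ consists of the $\min\{2S\sigma_{\max},T\}$ most delayed rounds.

In the same model, and without knowing $S$ or $T$, we obtain a bound of order at most
$$\sqrt{KT\ln\tfrac3\delta}+\sqrt{\mathcal D_\Phi\ln K}. \tag{2}$$
The second and fourth terms of (1) disappear, and the logarithms in the other two become smaller. This also answers the question of Esposito et al. whether a high-probability bound is possible when $S$ is unknown.

We then identify the quantity that governs the regret on a given delay sequence. It is denoted by $\Gamma_S$ and defined in Section 2. The minimax rates for $T\ge K$ are as follows.

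| Delays | Minimax expected regret | Tight up to |
|---|---|---|
| Fixed delay $d$ | $\sqrt{KT}+\min\{Sd,\ d\sqrt{S\ln K},\ \sqrt{dT\ln K},\ T\}$ | a universal constant |
| Any sequence with in-order arrivals | $\sqrt{KT}+\Gamma_S$ | a universal constant |
| Any sequence | $\sqrt{KT}+\Gamma_S$ | $O(\ln T\sqrt{\ln K})$ |

In the first two rows we also obtain the optimal dependence on $\delta$. The algorithms do not know the delays, and the lower bounds hold even for learners that do.

Without intermediate observations, a fixed delay costs $\min\{T,\sqrt{dT\ln K}\}$. The first row says that the states replace $T$ by $\min\{T,Sd\}$ in this expression. They therefore reduce the cost of delay exactly when $Sd\ll T$, even if $S$ is much larger than $d$. The gain over (1) can be polynomial. For $K=2$ and $S=d=T^{1/3}$, the bound drops from $T^{2/3}$ to $\sqrt T$.

Esposito et al. also give a lower bound $\Omega(\sqrt{\min\{S,d\}T})$, which our results do not contradict. As they point out, that bound requires a larger model, in which losses from different rounds may be correlated. Our results show that it fails in their original model.

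**Related work.** Intermediate observations were studied by Mann et al. (2019) under full information and by Vernade et al. (2020) for piecewise stationary bandits. Baghi (2026) treats a known, fixed action-state distribution with changing state losses, and her upper bound contains a term $\sqrt{dT}$. For adversarial mappings and stochastic losses, we know of no published improvement on Esposito et al. (2023).

For adversarial bandits without states, the fixed-delay rate is due to Cesa-Bianchi et al. (2019) and Zimmert and Seldin (2020). Thune et al. (2019) introduced the skipping of long delays. György and Joulani (2021) proved high-probability bounds by comparing with a learner that sees the outstanding losses. Masoudian et al. (2022) gave a lower bound for non-uniform delays and a method for controlling the drift of the playing distribution. Van der Hoeven and Cesa-Bianchi (2022) studied oblivious delays that depend on the action.

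Our algorithms reuse several known ideas. Observed losses are stored in queues for later use by Joulani et al. (2013) and Mandel et al. (2015), in stochastic bandits. We add random thinning, which makes the stored supply grow. Our first base algorithm is an implicitly normalized forecaster (Audibert and Bubeck, 2010). It uses the hybrid regularizer of Zimmert and Seldin (2020), implicit exploration (Kocák et al., 2014; Neu, 2015), skipping, and doubling on observed delays (Bistritz et al., 2022). We add a limit on the speed of its normalizer. Our second base algorithm regularizes toward several past iterates, as do Huang et al. (2023) and Esposito et al. (2026). We place these iterates on a dyadic grid.

**Paper structure.** Section 2 defines the model and the complexity measures, and Section 3 presents the algorithms. Sections 4 and 5 give the upper and lower bounds, and Section 6 lists what remains open. The appendices contain the proofs.

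## 2 Problem definition

There are $K\ge2$ actions and $S\ge2$ states. Before play, an adversary fixes mappings $s_1,\dots,s_T:[K]\to[S]$ and delays $d_t\in\{0,\dots,T-t\}$. The loss vectors $\ell_1,\dots,\ell_T\in[0,1]^S$ are i.i.d. with unknown mean $\theta$. The coordinates of a single vector may be dependent.

In round $t$ the learner plays $A_t$ and sees $S_t=s_t(A_t)$. It receives $(t,\ell_t(S_t))$ at the end of round $t+d_t$. The regret is
$$R_T=\sum_{t=1}^T\theta(S_t)-\sum_{t=1}^T\theta(s_t(a^*)),$$
where $a^*$ is a deterministic minimizer of $\sum_t\theta(s_t(a))$. We write $\sigma_{\max}=\max_t|\{j\le t:j+d_j>t\}|$.

Losses arrive *in order* if $t+d_t$ is nondecreasing in $t$. This covers the *fixed delay* $d_t=\min\{d,T-t\}$ with $0\le d<T$. It also covers feedback in batches of arbitrary sizes.

Call $C\subseteq[T]$ a *clique* if $t+d_t\ge\max C$ for all $t\in C$. In words, all actions in $C$ are taken before any loss from $C$ arrives. Singletons and the empty set are cliques. Let $k=\lfloor\log_2K\rfloor$ and define
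$$N_S=\max\sum_{i=1}^S|C_i|,\qquad V_S=\max\sum_{i=1}^S|C_i|^2,\qquad \Gamma_S=\max\sum_{j=1}^k\Big(\sum_{i\in\mathcal G_j}|C_i|^2\Big)^{1/2}.$$
Each maximum is over pairwise disjoint cliques $C_1,\dots,C_S$. The last is also over partitions of $[S]$ into possibly empty groups $\mathcal G_1,\dots,\mathcal G_k$. This grouped norm comes from the work of Montgomery-Smith (1990) on Rademacher sums. Note that $\sqrt{V_S}\le\Gamma_S\le\min\{N_S,\sqrt{kV_S}\}$.

Finally, for $J\subseteq[T]$ let
$$\Lambda(J)=\min_{R\subseteq J}\Big\{|R|+\sqrt{\mathcal D_{J\setminus R}\ln K}\Big\},\qquad\Lambda_S=\max_{|J|\le N_S}\Lambda(J).$$

## 3 Algorithm

MetaAdaBIO replaces missing losses by estimates of their means. The errors of these estimates add up to about $\sqrt{ST}$. We instead replace a missing loss by an old loss of the same state that has never been used, which introduces no bias.

Each visit to a state produces only one loss. If each visit also consumed one, no supply would build up. We therefore consume a loss with probability $1/2$ and report zero otherwise. This halves every mean, at the price of a factor 2 in the regret.

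The meta-algorithm keeps a set of past rounds, called the *reserve*. Round $t$ is *covered* by a round $j<t$ in the reserve if $S_j=S_t$ and $j+d_j\le t$.

> **Algorithm 1: Reserve.** Input: a base algorithm $\mathcal B$. The reserve starts empty. In round $t$:
>
> 1. Get a distribution $p_t$ from $\mathcal B$ and play $A_t\sim p_t$. Observe $S_t$ and the arriving losses.
> 2. Toss a fair coin $\xi_t\in\{0,1\}$.
> 3. If $\xi_t=0$, report $Y_t=0$ to $\mathcal B$ now and add $t$ to the reserve.
> 4. If $\xi_t=1$ and $t$ is covered, remove the earliest covering round $j$ from the reserve. Report $Y_t=\ell_j(S_j)$ now and add $t$ to the reserve.
> 5. If $\xi_t=1$ and $t$ is uncovered, report $Y_t=\ell_t(S_t)$ at the end of round $t+d_t$.

Let $W$ be the set of rounds that reach step 5. The report of round $t$ has *actual delay* $\tilde d_t=d_t\mathbf 1[t\in W]$. These delays depend on the current and past actions, so guarantees for oblivious delays do not apply. We give two base algorithms and analyze them directly. Both use estimates of the form
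$$\hat\ell_t(a)=\frac{Y_t\,\mathbf 1[A_t=a]}{p_t(a)+\gamma_t}.$$

**The Slow-INF algorithm.** This algorithm runs in epochs, each with a budget $B$. Given $B$, set
$$\eta=\frac{\ln K}B,\qquad\psi(x)=B\Big(\frac{\ln(Kx)}{\ln K}+1-\frac1{\sqrt{Kx}}\Big),\qquad f=\psi^{-1}.$$
The function $\psi$ is an increasing concave bijection from $(0,\infty)$ to $\mathbb R$. Hence $f$ is positive, increasing and convex, and $f(0)=1/K$.

> **Algorithm 2: Slow-INF.** Input: $\delta\in(0,1)$. Let $\iota=\ln(3/\delta)$ and $\gamma_t=\sqrt{\iota/(Kt)}$. The first epoch has $B=K$. In an epoch starting at round $t_0$, set $\lambda_{t_0-1}=0$, and for $t=t_0,t_0+1,\dots$:
>
> 1. Let $L_t$ be the sum of $\hat\ell_u$ over all $u\ge t_0$ with $u+\tilde d_u<t$ and $\eta\tilde d_u\le1$.
> 2. Let $\lambda_t$ be the largest $\lambda\le\lambda_{t-1}+1$ such that $\sum_af(\lambda-L_t(a))\le1$.
> 3. Set $w_t(a)=f(\lambda_t-L_t(a))$ and $Z_t=\sum_aw_t(a)$. Output $p_t(a)=w_t(a)+(1-Z_t)/K$.
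> 4. At the end of the round compute
> $$c_t=\sum_{u=t_0}^t\Big(\frac KB+\min\{1,\ \eta\tilde d_u,\ \eta(t+1-u)\}\Big).$$
> If $c_t>B$, start a new epoch with budget $2B$ at round $t+1$.

The value $c_t$ is observable, because a report that is still missing has $\tilde d_u\ge t+1-u$. The cap in step 2 prevents any weight from growing by more than a factor $e^\eta$ per round, however many reports arrive together.

**The Dyadic-Exp3 algorithm.** This algorithm is meant for losses that arrive far out of order. A *dyadic block* is a set $I=\{m2^j+1,\dots,(m+1)2^j\}\subseteq[T]$ with integers $m,j\ge0$. Write $I^-=m2^j$ and $I^+=(m+1)2^j$. There are $H=\lfloor\log_2T\rfloor+1$ block sizes. Let $\nu_t$ be the number of blocks with $I^+=t$.

Let $\mathcal I_u$ be the partition of $\{u,\dots,u+\tilde d_u\}$ into maximal dyadic blocks, and let $v_u(a)=\sqrt{p_u(a)}\,\hat\ell_u(a)$. For a set $J$ of rounds define
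$$Q(J)=\sum_I\Big\|\sum_{u\in J:\ I\in\mathcal I_u}v_u\Big\|^2,$$
where the norm is Euclidean. This quantity is known once all rounds of $J$ have been reported.

> **Algorithm 3: Dyadic-Exp3.** Input: $T$. Let $\gamma_t=0$. The first epoch has $\eta=1$. In an epoch starting at round $t_0$, reset $q_0,\dots,q_{t_0-1}$ to the uniform distribution, and for $t=t_0,t_0+1,\dots$:
>
> 1. Output $p_t=q_{t-1}$.
> 2. At the end of the round let $J_t=\{u\ge t_0:u+\tilde d_u\le t\}$. If $\eta^2Q(J_t)>H\ln K$, start a new epoch with rate $\eta/2$ at round $t+1$.
> 3. Otherwise let $g_t$ be the sum of $\hat\ell_u$ over $u\ge t_0$ with $u+\tilde d_u=t$, and define the distribution
> $$q_t(a)\propto\Big(e^{-\eta g_t(a)}\prod_{I:\,I^+=t}q_{I^-}(a)\Big)^{1/\nu_t}.$$

## 4 Regret Analysis

We begin with two properties of Reserve, proved in Appendix B.1. Let $\mathcal F_t$ be generated by $(A_u,\xi_u,Y_u)_{u\le t}$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. This filtration includes the reports that are still on their way, and excludes the unused losses in the reserve. For both base algorithms, $p_t$ is $\mathcal F_{t-1}$-measurable. Put $y_t(a)=\theta(s_t(a))/2$.

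**Lemma 4.1 (Unbiased reports).** *For every $t$, we have $\mathbb E[Y_t\mid\mathcal F_{t-1},A_t]=y_t(A_t)$.*

**Lemma 4.2 (Number of delayed reports).** *There is a martingale $(\Delta_t)$ with $\Delta_0=0$ and increments in $[-1,1]$ such that $|W|\le N_S+\Delta_T$. In particular, $\mathbb E|W|\le N_S$.*

Our main upper bound holds for all delay sequences.

**Theorem 4.3.** *Let $\delta\in(0,1)$. For every $T$ and every delay sequence, Reserve with Slow-INF satisfies*
$$R_T\le150\sqrt{KT\ln(3/\delta)}+72\,\Lambda_S$$
*with probability at least $1-\delta$. The same quantity bounds $\mathbb E[R_T]$.*

The proof is in Appendices B.2 and B.3. It follows a potential whose derivative in $\lambda$ is at least the unassigned mass $1-Z_t$. Whenever this mass is positive, $\lambda$ has just increased by 1, so the gain in potential pays for it. The cap thus costs nothing, and the stability it provides lets us charge $O(\eta)$ per outstanding report per round.

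To compare with (1), note that a clique has at most $\sigma_{\max}+1$ elements. Unless all delays vanish, this gives $N_S\le|\Phi|$. In all cases,
$$\Lambda_S\le\Lambda(\Phi)\le\sqrt{\mathcal D_\Phi\ln K},$$
which proves (2). Since $\Lambda(\Phi)$ already allows for skipping, Theorem 4.3 also improves the order of the skipping bound and of the expected regret bound of Esposito et al. (2023).

For in-order arrivals, the delay term is controlled by $\Gamma_S$. The proof is in Appendix A.

**Lemma 4.4.** *If losses arrive in order, then $\Lambda_S\le28\,\Gamma_S$.*

The order assumption is needed here. Take $K=2$ and $T=S^3$, and split time into $S$ windows of length $S^2$. Delay the first $S$ losses of each window until its last round, and give all other rounds zero delay. Cliques have size at most $S+1$, so $\Gamma_S\le2\sqrt T$. On the other hand, $\Lambda_S=\Omega(T^{2/3})$. Our second base algorithm handles such sequences.

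**Theorem 4.5.** *For every delay sequence, Reserve with Dyadic-Exp3 satisfies*
$$\mathbb E[R_T]\le86H\sqrt{(KT+V_S)\ln K}\le86H\sqrt{\ln K}\,\big(\sqrt{KT}+\Gamma_S\big).$$

The proof is in Appendix C. The update produces one negative divergence term for each dyadic block. These terms pay for the movement of the distribution while reports are outstanding.

## 5 Lower Bounds

In this section the delay sequence is arbitrary, and the learner may know it, as well as $S$ and $T$. An *instance* consists of a sequence of mappings and a loss distribution. In all our hard instances the loss vector is deterministic and constant over time, so they belong to the model of Section 2. The two theorems below are proved in Appendix D.

**The cost of delay.** We extend the construction behind the $\Omega(\min\{d\sqrt S,\sqrt{dT}\})$ bound of Esposito et al. (2023), which spends new states on each block of rounds. We replace blocks by cliques and let the actions encode $k$ independent binary choices.

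**Theorem 5.1.** *For every learner there is an instance with $\mathbb E[R_T]\ge\Gamma_S/12$, and an instance with $\mathbb P(R_T\ge\Gamma_S/32)>1/100$.*

**The cost of exploration.** The first part of the next statement is standard (Auer et al., 2002; Esposito et al., 2023). The second adapts the correlated-loss argument of Gerchinovitz and Lattimore (2016) to two states.

**Theorem 5.2.** *If $T\ge K$, then for every learner there is an instance with $\mathbb E[R_T]\ge\sqrt{KT}/100$. If $\delta\le1/100$ and $T\ge500K\ln(1/\delta)$, there is also an instance with $\mathbb P\big(R_T\ge\sqrt{KT\ln(1/\delta)}/64\big)>\delta$.*

Together, the upper and lower bounds give the minimax rates.

**Corollary 5.3.** *Let $T\ge K$ and fix a delay sequence. Let $R^*$ be the infimum over learners of the supremum over instances of $\mathbb E[R_T]$. The following hold with universal constants.*

1. *If losses arrive in order, then $R^*=\Theta(\sqrt{KT}+\Gamma_S)$.*
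2. *If moreover $\delta\le1/100$ and $T\ge500K\ln(1/\delta)$, the best regret bound that a learner can guarantee with probability $1-\delta$ is $\Theta\big(\sqrt{KT\ln(1/\delta)}+\Gamma_S\big)$.*
3. *For fixed delay $d$,*
$$R^*=\Theta\Big(\sqrt{KT}+\min\big\{Sd,\ d\sqrt{S\ln K},\ \sqrt{dT\ln K},\ T\big\}\Big).$$
4. *For any delay sequence, $R^*/(\sqrt{KT}+\Gamma_S)$ is $\Omega(1)$ and $O(\ln T\sqrt{\ln K})$.*

*Proof.* The lower bounds in parts 1, 2 and 4 follow from Theorems 5.1 and 5.2. The upper bounds in parts 1 and 2 follow from Theorem 4.3 and Lemma 4.4, with $\delta=1/2$ for part 1. The upper bound in part 4 is Theorem 4.5.

For part 3, let $n=\min\{T,S(d+1)\}$. Cliques have size at most $d+1$, so
$$\Gamma_S\le\min\{n,\sqrt{kn(d+1)}\}.$$
Conversely, take $m=\lfloor n/(d+1)\rfloor\ge1$ consecutive blocks of length $d+1$. These are cliques. Spreading them evenly over $k'=\min\{m,k\}$ groups gives
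$$\Gamma_S\ge(d+1)k'\sqrt{\lfloor m/k'\rfloor}\ge(d+1)\sqrt{mk'/2}\ge\tfrac1{2\sqrt2}\min\{n,\sqrt{kn(d+1)}\}.$$
For $d\ge1$, use $d+1=\Theta(d)$ and $k=\Theta(\ln K)$ in part 1. For $d=0$, use $\Gamma_S\le\sqrt{KT}$. ∎

**Remark 5.4.** If the mappings are stochastic as well, BIO is a stochastic bandit, for which a fixed delay allows regret $\widetilde O(\sqrt{KT}+d)$ (Lancewicki et al., 2021). By part 3, adversarial mappings can raise the delay term by a factor $\sqrt S$. So when losses are independent across rounds, the minimax rate does depend on the regime of the action-state mapping.

## 6 Future Work

For out-of-order arrivals, our bounds leave a gap of $O(\ln T\sqrt{\ln K})$, and Theorem 4.5 holds only in expectation. We do not know the rate up to constants in that case. A second question concerns adversaries that choose the mappings after seeing past losses. Such an adversary knows the contents of the reserve, so Lemma 4.1 no longer applies.

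## References

- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Baghi. Pooling and drift in delayed bandits. arXiv:2609.01761, 2026.
- I. Bistritz, Z. Zhou, X. Chen, N. Bambos, and J. Blanchet. No weighted-regret learning in adversarial bandits with delays. *JMLR*, 2022.
- N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- E. Esposito, S. Masoudian, H. Qiu, D. van der Hoeven, N. Cesa-Bianchi, and Y. Seldin. Delayed bandits: When do intermediate observations help? *ICML*, 2023. arXiv:2305.19036.
- E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.
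- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- A. György and P. Joulani. Adapting to delays and data in adversarial multi-armed bandits. *ICML*, 2021.
- D. van der Hoeven and N. Cesa-Bianchi. Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*, 2022.
- J. Huang, Y. Dai, and L. Huang. Banker online mirror descent: A universal approach for delayed online bandit learning. *ICML*, 2023.
- P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
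- T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović. The queue method: Handling delay, heuristics, prior data, and evaluation in bandits. *AAAI*, 2015.
- T. Mann et al. Learning from delayed outcomes via proxies with applications to recommender systems. *ICML*, 2019.
- S. Masoudian, J. Zimmert, and Y. Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*, 2022.
- S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- T. Thune, N. Cesa-Bianchi, and Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*, 2019.
- C. Vernade, A. György, and T. Mann. Non-stationary delayed bandits with intermediate observations. *ICML*, 2020.
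- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A Auxiliary Results

The delayed reports may be spread over many more than $S$ cliques. The first lemma shows that this costs only a constant factor.

**Lemma A.1.** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing, and let $M_h$ be the maximum of $\sum_{i=1}^S|C_i|h(|C_i|)$ over disjoint cliques. Let $b_1,\dots,b_m$ be the sizes of any number of disjoint cliques. If $0\le x_i\le b_i$ and $\sum_ix_i\le N_S$, then $\sum_ix_ih(b_i)\le3M_h$.*

*Proof.* Add empty cliques if needed so that $m\ge S$, and sort so that $b_1\ge b_2\ge\cdots$. The first $S$ terms sum to at most $M_h$, and the others sum to at most $N_Sh(b_S)$.

Write $N_S=\sum_{j=1}^Sn_j$, where the $n_j$ are sizes of disjoint cliques. Whichever of $n_j$ and $b_S$ is larger, $n_jh(b_S)\le n_jh(n_j)+b_Sh(b_S)$. Summing over $j$ gives $N_Sh(b_S)\le M_h+Sb_Sh(b_S)\le2M_h$. ∎

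The next lemma is a version of the grouping argument of Montgomery-Smith (1990).

**Lemma A.2.** *For $\beta=\Gamma_S/k$ and $h(x)=\min\{1,x/\beta\}$, we have $M_h\le3\Gamma_S$.*

*Proof.* Take $S$ disjoint cliques with sizes $n_i$. By the definition of $\Gamma_S$, one cannot form $k$ disjoint groups of them that each satisfy $\sum n_i^2>\beta^2$. In particular, fewer than $k$ sizes exceed $\beta$. Placing these in separate groups shows that their sum is at most $\Gamma_S$.

Pack the other cliques greedily, closing a group as soon as its sum of squares exceeds $\beta^2$. At most $k-1$ groups are closed, each with sum of squares at most $2\beta^2$. The remainder has sum of squares at most $\beta^2$. These cliques therefore contribute at most $2k\beta^2/\beta=2\Gamma_S$. ∎

**Proof of Lemma 4.4.** Partition $[T]$ into consecutive blocks $C_i=\{t_i,\dots,t_i+d_{t_i}\}$, $i=1,\dots,m$, where $t_1=1$ and $t_{i+1}=t_i+d_{t_i}+1$. Put $b_i=|C_i|$ and $b_{m+1}=0$. Since losses arrive in order, each $C_i$ is a clique, and its losses arrive by the end of the next block (by round $T$ if $i=m$). Thus $d_t\le b_i+b_{i+1}$ for $t\in C_i$.

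Take $\beta$ and $h$ from Lemma A.2. As $h$ is nondecreasing and subadditive,
$$h(d_t)\le2h(b_i)+\mathbf 1[b_{i+1}>b_i]\,h(b_{i+1})\qquad(t\in C_i).$$
Let $|J|\le N_S$. Apply Lemma A.1 once to $x_i=|J\cap C_i|$, and once to $x'_1=0$ and $x'_{i+1}=x_i\mathbf 1[b_{i+1}>b_i]\le b_{i+1}$. This gives
$$\sum_{t\in J}h(d_t)\le9M_h\le27\Gamma_S.$$
With $R=\{t\in J:d_t>\beta\}$, the AM-GM inequality yields
$$\Lambda(J)\le|R|+\frac{\mathcal D_{J\setminus R}}\beta+\frac{\beta\ln K}4=\sum_{t\in J}h(d_t)+\frac{\Gamma_S\ln K}{4k}\le28\Gamma_S.\qquad∎$$

## B High-Probability Regret Bound

### B.1 Properties of the reduction

**Proof of Lemma 4.1.** When $\xi_t=1$, we have $Y_t=\ell_j(S_t)$ for an index $j\le t$ that is determined by $(A_u,\xi_u)_{u\le t}$. We then say that round $t$ *selects* $j$, and call this event $E_{t,j}$. No index is selected twice: in step 4 it leaves the reserve, and in step 5 it never enters.

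Fix $j$. Consider a second run with the same internal randomness, in which $\ell_j$ is replaced by the zero vector. The second run is independent of $\ell_j$. Losses affect play only through the reports, so the two runs produce the same actions, coins and values $Y_u$ up to the moment at which $j$ is selected. Hence $E_{t,j}$ is the same event in both runs, and on this event they agree on $(A_u,\xi_u,Y_u)_{u<t}$ and on $A_t$.

It follows that, for every bounded function $X$ of $(A_u,\xi_u,Y_u)_{u<t}$ and $A_t$,
$$\mathbb E[X\mathbf 1_{E_{t,j}}\ell_j(S_t)]=\mathbb E[X\mathbf 1_{E_{t,j}}\theta(S_t)].$$
Summing over $j$ gives $\mathbb E[XY_t]=\mathbb E[X\xi_t\theta(S_t)]=\frac12\mathbb E[X\theta(S_t)]$. ∎

**Proof of Lemma 4.2.** Let $W'$ be the set of uncovered rounds with $\xi_t=0$. Whether a round is covered is decided before its coin is tossed. Therefore
$$\Delta_t=\sum_{u\le t}\mathbf 1[u\text{ is uncovered}]\,(2\xi_u-1)$$
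is a martingale, and $\Delta_T=|W|-|W'|$. It suffices to show that $|W'|\le N_S$.

The number of reserve rounds with a given state $s$ increases by one in step 3 when $S_t=s$, and never changes otherwise. After round $t$ it thus equals $|\{u\le t:S_u=s,\ \xi_u=0\}|$.

For each state $s$ that occurs in $W'$, let $\tau$ be the last round of $W'$ with that state. Let $C_s$ be the set of reserve rounds with state $s$ after round $\tau$. Then $|C_s|\ge|\{u\in W':S_u=s\}|$. Since $\tau$ is uncovered, every $j\in C_s\setminus\{\tau\}$ has $j+d_j>\tau$. So $C_s$ is a clique. The sets $C_s$ are disjoint, and hence $|W'|\le\sum_s|C_s|\le N_S$. ∎

### B.2 One epoch of Slow-INF

Consider an epoch $E=\{t_0,\dots,t_1\}$ with budget $B$, truncated at $T$ if it is the last one. Call $u\in E$ *kept* if $\eta\tilde d_u\le1$, and *skipped* otherwise.

**Basic facts.** From $\psi'(x)=\frac1{\eta x}+\frac B{2\sqrt Kx^{3/2}}$ we get
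$$f'\le\eta f\qquad\text{and}\qquad f'\le\frac{2\sqrt K}Bf^{3/2}. \tag{3}$$
The vectors $L_t$ are nondecreasing in $t$, so $\lambda_{t-1}$ is feasible in step 2 and $0\le\lambda_t-\lambda_{t-1}\le1$. If $Z_t<1$, then $\lambda_t-\lambda_{t-1}=1$ by continuity. Hence
$$(\lambda_t-\lambda_{t-1})(1-Z_t)=1-Z_t. \tag{4}$$
For $u<t$ in $E$, the quantity $\lambda-L(a)$ increases by at most $t-u$ between the two rounds. By (3),
$$w_t(a)\le e^{\eta(t-u)}w_u(a). \tag{5}$$

Let $\tilde L_t$ be the sum of $\hat\ell_u$ over all kept rounds $u<t$ of $E$, whether reported or not. This vector is $\mathcal F_{t-1}$-measurable. We have
$$\tilde L_t-L_t=\sum_{u\in P_t}\hat\ell_u,\qquad P_t=\{u\in E\text{ kept}:u<t\le u+\tilde d_u\}.$$
Every $u\in P_t$ has $\eta(t-u)\le1$. So (5) and $w_u\le p_u$ give
$$\langle w_t,\tilde L_t-L_t\rangle\le\sum_{u\in P_t}\frac{w_t(A_u)}{p_u(A_u)}\le e|P_t|. \tag{6}$$

For every $t\in E$, kept or skipped, define the $\mathcal F_t$-measurable variable
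$$G_t=\sum_a\int_0^{\hat\ell_t(a)}f\big(\lambda_t-\tilde L_t(a)-x\big)\,dx.$$
It satisfies $0\le G_t\le w_t(A_t)\hat\ell_t(A_t)\le1$.

**Lemma B.1.** *Almost surely, every epoch satisfies*
$$\sum_{t\in E}\big(\langle p_t,y_t\rangle-\hat\ell_t(a^*)\big)\le9B+\sum_{t\in E}\Big(\frac{K\gamma_t}2+\mathbb E_{t-1}G_t-G_t\Big).$$

*Proof.* **Step 1: the potential.** Define
$$F(z)=\int_{-\infty}^zf(x)\,dx=\int_0^{f(z)}x\psi'(x)\,dx=\frac{f(z)}\eta+B\sqrt{\frac{f(z)}K},$$
$$\Psi(\lambda,L)=\lambda-\sum_aF(\lambda-L(a)).$$
The function $\Psi$ is concave in $\lambda$. Since $\tilde L_t\ge L_t$, we have $\partial_\lambda\Psi(\lambda_t,\tilde L_t)\ge1-Z_t$. By (4),
$$\Psi(\lambda_t,\tilde L_t)-\Psi(\lambda_{t-1},\tilde L_t)\ge1-Z_t.$$
Moreover, $\Psi(\lambda_t,\tilde L_{t+1})-\Psi(\lambda_t,\tilde L_t)$ equals $G_t$ if $t$ is kept, and equals $0\ge G_t-1$ if $t$ is skipped.

The initial potential is $\Psi(0,0)=-B-1/\eta$. The final potential is at most $\lambda_{t_1}$. Because $w_{t_1}(a^*)\le1$,
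$$\lambda_{t_1}\le L_{t_1}(a^*)+\psi(1)\le\sum_{t\in E}\hat\ell_t(a^*)+2B.$$
Let $n_{\rm skip}$ be the number of skipped rounds in $E$. Telescoping gives
$$\sum_{t\in E}\big(G_t+1-Z_t-\hat\ell_t(a^*)\big)\le3B+\frac1\eta+n_{\rm skip}. \tag{7}$$

**Step 2: the conditional mean of $G_t$.** Put $z_a=\lambda_t-L_t(a)$. The convex function $f$ lies above its tangent at $z_a$, so
$$G_t\ge\sum_a\Big[w_t(a)\hat\ell_t(a)-f'(z_a)\Big(\big(\tilde L_t(a)-L_t(a)\big)\hat\ell_t(a)+\tfrac12\hat\ell_t(a)^2\Big)\Big].$$
By Lemma 4.1 and $Y_t^2\le Y_t$,
$$\mathbb E_{t-1}\hat\ell_t(a)=\frac{p_t(a)y_t(a)}{p_t(a)+\gamma_t}\le\frac12,\qquad\mathbb E_{t-1}\hat\ell_t(a)^2\le\frac1{2p_t(a)}.$$
We bound the conditional means of the three terms in turn.

- Since $w_t\le p_t$, the first is at least $\langle w_t,y_t\rangle-K\gamma_t/2$.
- By (3) and (6), the second subtracts at most $\frac e2\eta|P_t|$.
- By (3), the third subtracts at most $\frac{\sqrt K}{2B}\sum_a\sqrt{w_t(a)}\le\frac K{2B}$.

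As $\langle p_t,y_t\rangle\le\langle w_t,y_t\rangle+1-Z_t$, we obtain
$$\langle p_t,y_t\rangle\le\mathbb E_{t-1}G_t+1-Z_t+\frac{K\gamma_t}2+\frac e2\eta|P_t|+\frac K{2B}. \tag{8}$$

**Step 3: the budget.** With $c_{t_0-1}=0$, each increment satisfies
$$c_t-c_{t-1}\le\frac KB+\sum_{u=t_0}^t\big(\min\{1,\eta(t+1-u)\}-\min\{1,\eta(t-u)\}\big)\le2,$$
because $B\ge K$ and the sum telescopes. Thus $c_{t_1}\le B+2\le2B$.

A kept round $u$ belongs to $P_t$ for $\min\{\tilde d_u,t_1-u\}$ values of $t\in E$. This number times $\eta$ is at most the minimum that $u$ contributes to $c_{t_1}$. For a skipped round, that minimum equals 1 unless $t_1+1-u<1/\eta$, and there are fewer than $1/\eta$ such exceptions. Hence
$$\frac{K|E|}B+\eta\sum_{t\in E}|P_t|+\Big(n_{\rm skip}-\frac1\eta\Big)_+\le c_{t_1}\le2B. \tag{9}$$

Now sum (8) over $E$ and apply (7) and (9). Apart from the sum displayed on the right of the lemma, the terms total at most $3B+2/\eta+\frac32\cdot2B$. This is at most $9B$, since $1/\eta\le B/\ln2$. ∎

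### B.3 Proof of Theorem 4.3

If $T<K$, then $R_T\le T\le\sqrt{KT}$. Assume $T\ge K$, and let $\bar B$ be the budget of the last epoch. If $\bar B>K$, the epoch with budget $B=\bar B/2$ was ended by step 4. Then, for every $R\subseteq W$,
$$B<|R|+\frac{KT+\mathcal D_{W\setminus R}\ln K}B,\qquad\text{so}\qquad B<|R|+\sqrt{KT+\mathcal D_{W\setminus R}\ln K}.$$
Whether or not $\bar B>K$, it follows that $\bar B\le2(\sqrt{KT}+\Lambda(W))$.

Adding one round to a set increases $\Lambda$ by at most 1. So Lemma 4.2 gives $\Lambda(W)\le\Lambda_S+(\Delta_T)_+$.

The budgets sum to at most $2\bar B$, and $\sum_tK\gamma_t/2\le\sqrt{KT\iota}$. Put $X_t=y_t(A_t)-G_t\in[-1,\frac12]$. Summing Lemma B.1 over the epochs yields
$$\frac{R_T}2\le36\big(\sqrt{KT}+\Lambda_S+(\Delta_T)_+\big)+\sqrt{KT\iota}+\sum_t(X_t-\mathbb E_{t-1}X_t)+\sum_t\big(\hat\ell_t(a^*)-y_t(a^*)\big). \tag{10}$$

By the Azuma–Hoeffding inequality, each of $\Delta_T$ and $\sum_t(X_t-\mathbb E_{t-1}X_t)$ is at most $\sqrt{2T\iota}\le\sqrt{KT\iota}$, except with probability $e^{-\iota}=\delta/3$.

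For the last sum we follow Neu (2015). Let $x_t=\gamma_TY_t\mathbf 1[A_t=a^*]/p_t(a^*)$. Since $\gamma_T\le\gamma_t$ and $Y_t\le1$,
$$\gamma_T\hat\ell_t(a^*)\le\frac{x_t}{1+x_t}\le\ln(1+x_t).$$
By Lemma 4.1,
$$\mathbb E_{t-1}e^{\gamma_T\hat\ell_t(a^*)}\le1+\gamma_Ty_t(a^*)\le e^{\gamma_Ty_t(a^*)}.$$
Markov's inequality then bounds the last sum of (10) by $\iota/\gamma_T=\sqrt{KT\iota}$, except with probability $\delta/3$.

Since $\iota\ge1$, a union bound gives $R_T/2\le75\sqrt{KT\iota}+36\Lambda_S$ with probability at least $1-\delta$. For the expected regret, take expectations in (10). The last two sums have nonpositive means, and $\mathbb E(\Delta_T)_+\le\sqrt T$. ∎

## C Expected Regret for Arbitrary Arrival Order

Throughout this appendix the base algorithm is Dyadic-Exp3. We write $\mathbf e$ for the point mass on $a^*$.

**Lemma C.1.** *Every epoch $E=\{t_0,\dots,t_1\}$ with rate $\eta$ satisfies*
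$$\sum_{u\in E}\langle p_u-\mathbf e,\hat\ell_u\rangle\le\frac{2H\ln K}\eta+\sqrt{V_S}.$$

*Proof.* Let $m=t_1-1$ and $J=\{u\in E:u+\tilde d_u\le m\}$. Either $J$ is empty or the epoch passed the test in round $m$, so $\eta^2Q(J)\le H\ln K$.

Every $u\in E\setminus J$ has $u\le t_1\le u+d_u$. These rounds form a clique, so there are at most $\sqrt{V_S}$ of them. Each contributes at most $\langle p_u,\hat\ell_u\rangle=Y_u\le1$.

It remains to treat $J$. Set $g_t=0$ for $t<t_0$, so that the update formula holds for all $1\le t\le m$. It says that $\eta g_t+\sum_{I:I^+=t}(\ln q_t-\ln q_{I^-})$ is a constant vector. Taking the inner product with $q_t-\mathbf e$ gives
$$\eta\langle q_t-\mathbf e,g_t\rangle=\sum_{I:\,I^+=t}\Big(\ln\frac{q_{I^+}(a^*)}{q_{I^-}(a^*)}-\mathrm{KL}(q_{I^+}\|q_{I^-})\Big).$$
Sum over $t\le m$. For each block size, the logarithms telescope to at most $\ln K$. Let $z_t=\sqrt{q_t}$ coordinatewise. The standard inequality $\mathrm{KL}(q_{I^+}\|q_{I^-})\ge\|z_{I^+}-z_{I^-}\|^2$ gives
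$$\sum_{u\in J}\langle q_{u+\tilde d_u}-\mathbf e,\hat\ell_u\rangle\le\frac{H\ln K}\eta-\frac1\eta\sum_{I\subseteq[m]}\|z_{I^+}-z_{I^-}\|^2. \tag{11}$$

Next, $p_u=q_{u-1}$ and the inequality $x^2-x'^2\le2x(x-x')$ imply that, for $u\in J$,
$$\langle p_u-q_{u+\tilde d_u},\hat\ell_u\rangle\le2\langle z_{u-1}-z_{u+\tilde d_u},v_u\rangle=2\sum_{I\in\mathcal I_u}\langle z_{I^-}-z_{I^+},v_u\rangle.$$
Sum over $u\in J$, collect the terms of each block, and use $2\langle x,v\rangle\le\|x\|^2/\eta+\eta\|v\|^2$. The result is
$$\sum_{u\in J}\langle p_u-q_{u+\tilde d_u},\hat\ell_u\rangle\le\frac1\eta\sum_{I\subseteq[m]}\|z_{I^+}-z_{I^-}\|^2+\eta Q(J).$$
Adding (11) and using $\eta Q(J)\le H\ln K/\eta$ completes the proof. ∎

**Lemma C.2.** $\mathbb E\,Q([T])\le18H(KT+V_S)$.

*Proof.* Let $U_I$ be the set of rounds $u$ for which $I$ is a maximal dyadic block of $\{u,\dots,u+d_u\}$. This set is deterministic. It is a clique, because each of its elements satisfies $u\le I^+\le u+d_u$.

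Divide the blocks $\{m2^j+1,\dots,(m+1)2^j\}$ into $2H$ classes according to $j$ and the parity of $m$. An interval has at most one maximal block in each class. Indeed, if it had two, it would contain everything between them, including the dyadic sibling of one of them. Within a class, the cliques $U_I$ are therefore disjoint, and so $\sum_I|U_I|\le2HT$.

Apply Lemma A.1 to each class, with $h(x)=x$ and $x_I=\mathbb E|U_I\cap W|$. Its hypothesis holds because $\mathbb E|W|\le N_S$. We obtain
$$\sum_I|U_I|\,\mathbb E|U_I\cap W|\le6HV_S. \tag{12}$$

Let $v'_u=v_u\mathbf 1[u\in W]$ and $\mu_u=\mathbb E_{u-1}v'_u$. Since $Y_u\le1$, we have $\mathbb E_{u-1}\|v_u\|^2\le K$ and
$$\|\mu_u\|^2\le\sum_a\frac{\mathbb P(A_u=a,\ u\in W\mid\mathcal F_{u-1})^2}{p_u(a)}\le\mathbb P(u\in W\mid\mathcal F_{u-1}).$$

The vector belonging to block $I$ in $Q([T])$ is a sum of three parts.

- The first is $v_t\mathbf 1[t\notin W]$ if $I=\{t\}$, and zero for larger blocks. Its expected squared norms sum over $I$ to at most $KT$.
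- The second is $\sum_{u\in U_I}(v'_u-\mu_u)$. By orthogonality of martingale differences, its expected squared norm is at most $K|U_I|$.
- The third is $\sum_{u\in U_I}\mu_u$. By the Cauchy–Schwarz inequality, its expected squared norm is at most $|U_I|\,\mathbb E|U_I\cap W|$.

With (12), this gives $\mathbb E\,Q([T])\le3(KT+2HKT+6HV_S)\le18H(KT+V_S)$. ∎

**Proof of Theorem 4.5.** We may again assume $T\ge K$, so $H\ge2$. Let the last epoch have rate $2^{-r}$. The vectors $v_u$ are nonnegative, so $Q$ is monotone under inclusion. If $r\ge1$, the end of the previous epoch implies $4^{r-1}<Q([T])/(H\ln K)$. By Jensen's inequality and Lemma C.2,
$$\mathbb E\,2^r\le1+2\sqrt{\frac{18(KT+V_S)}{\ln K}}\le16T,$$
where the last step uses $KT+V_S\le2T^2$. A second use of Jensen's inequality gives $\mathbb E[r+1]\le H+5\le4H$.

By Lemma 4.1, $\mathbb E[R_T]/2=\mathbb E\sum_t\langle p_t-\mathbf e,\hat\ell_t\rangle$. Summing Lemma C.1 over the epochs, we conclude that
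$$\frac{\mathbb E[R_T]}2\le4H\ln K\cdot\mathbb E\,2^r+4H\sqrt{V_S}\le43H\sqrt{(KT+V_S)\ln K}.\qquad∎$$

## D Proofs for the Lower Bounds

Both proofs draw the instance at random before play. Averaging then gives a fixed instance for each claim.

**Proof of Theorem 5.1.** Removing one clique lowers the objective defining $\Gamma_S$ by at most its size, and that size is at most $\Gamma_{S-1}$. Hence $\Gamma:=\Gamma_{S-1}\ge\Gamma_S/2$.

Take nonempty disjoint cliques $C_1,\dots,C_m$, with $m\le S-1$, and groups $\mathcal G_1,\dots,\mathcal G_k$ that attain $\Gamma$. Number the cliques so that $\max C_1<\dots<\max C_m$, and write $n_i=|C_i|$.

Draw independent uniform signs $\epsilon_1,\dots,\epsilon_m$. State $i\le m$ has constant loss $(1+\epsilon_i)/2$, and all other states have loss $1/2$. Label the actions with vectors in $\{0,1\}^k$ so that every vector is used. In a round of $C_i$ with $i\in\mathcal G_j$, the actions whose $j$th bit is 1 lead to state $i$. In all other cases, actions lead to state $S$.

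Let $x_i\le n_i$ be the number of visits of the learner to state $i$. Minimizing the comparator's loss over each bit separately gives
$$2R_T=X+M,\qquad X=\sum_i\epsilon_ix_i,\qquad M=\sum_{j=1}^k\Big(-\sum_{i\in\mathcal G_j}\epsilon_in_i\Big)_+.$$
No loss from $C_i,\dots,C_m$ arrives before the last action of $C_i$ is taken. So $x_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$ and the learner's randomness. It follows that $\mathbb EX=0$ and $\mathbb EX^2\le\sum_in_i^2\le\Gamma^2$.

Khintchine's inequality (Szarek, 1976) states that $\mathbb E|\sum_i\epsilon_ia_i|\ge(\sum_ia_i^2/2)^{1/2}$ for all real $a_i$. By symmetry, it gives $\mathbb EM\ge\Gamma/(2\sqrt2)$. Therefore
$$\mathbb E[R_T]\ge\frac\Gamma{4\sqrt2}\ge\frac{\Gamma_S}{12}.$$

By symmetry and the triangle inequality, $\|M\|_{L^2}\le\Gamma/\sqrt2$. The Cauchy–Schwarz inequality now gives
$$\frac\Gamma{2\sqrt2}\le\mathbb E[X+M]\le\frac\Gamma8+\Big(1+\frac1{\sqrt2}\Big)\Gamma\sqrt{\mathbb P(X+M\ge\Gamma/8)}.$$
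So $\mathbb P(R_T\ge\Gamma/16)\ge0.017$, which proves the second claim. ∎

**Proof of Theorem 5.2.** Let $x=1$ for the first claim and $x=\ln(1/\delta)$ for the second. Put $\varepsilon=\frac18\sqrt{Kx/T}\le\frac18$.

State 1 has loss 1 and state 2 has loss 0. Draw independent uniform variables $\omega_1,\dots,\omega_T$ on $[0,1]$. Set $s_t(a)=1$ if $\omega_t\le m_a$, and $s_t(a)=2$ otherwise. The losses reveal nothing beyond the states, so the learner's observations are those of a Bernoulli bandit with means $m_a$.

Under $\mathbb P$, let $m_1=\frac12-\varepsilon$ and $m_a=\frac12$ for $a\ne1$. Some action $b\ne1$ is played at most $2T/K$ times in expectation. Define $\mathbb P'$ by changing $m_b$ to $\frac12-2\varepsilon$. By the chain rule, the divergence between the two laws of the observations satisfies
$$\mathrm{KL}\le\frac{2T}K\cdot\frac12\ln\frac1{1-16\varepsilon^2}\le\frac{22\varepsilon^2T}K\le0.35x.$$

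The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal E$ determined by the observations. Apply it to the event that action 1 is played at most $T/2$ times. Under one of the two laws, the number $n$ of suboptimal plays is then at least $T/2$ with probability at least $\frac14e^{-0.35x}$. We work under that law.

The action with the smallest $m_a$ has the smallest loss in every round. Hence $R_T$ is a sum of indicators. In a round with a suboptimal play, the indicator equals 1 with conditional probability at least $\varepsilon$. For $x=1$ this gives
$$\mathbb E[R_T]\ge\varepsilon\,\mathbb En\ge\frac{e^{-0.35}}{64}\sqrt{KT}\ge\frac{\sqrt{KT}}{100}.$$

For the second claim, the same observation gives $\mathbb E\exp\big(-R_T+(1-e^{-1})\varepsilon n\big)\le1$. The assumption on $T$ implies $\varepsilon T\ge5.5x$. By Markov's inequality, the event $\{R_T\le\varepsilon T/8,\ n\ge T/2\}$ has probability at most $e^{-0.19\varepsilon T}\le\delta$. Consequently,
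$$R_T>\frac{\varepsilon T}8=\frac{\sqrt{KT\ln(1/\delta)}}{64}$$
holds with probability at least $\frac14\delta^{0.35}-\delta$, which exceeds $\delta$ for $\delta\le1/100$. ∎
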